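\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{algo}[thm]{Algorithm}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\ELp}{\mathcal{EL}^{+}}
\newcommand{\ELO}{\mathcal{ELO}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\Var}{\mathcal{V}}
\newcommand{\Rol}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\subq}{\sqsubseteq^{?}}
\newcommand{\der}{\Rightarrow^{*}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dom}{\operatorname{dom}}
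\newcommand{\Aut}{\mathit{Aut}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\fin}{\mathit{end}}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{Unification in the Description Logic $\ELp$ is NExpTime-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unification in the Description Logic $\EL$ is NP-complete. The ontologies
for which this inference is intended often contain general concept inclusions
and role inclusions $r_1\circ\dots\circ r_k\sub r$ with $k\geq 1$, that is,
they are formulated in $\ELp$. We prove that unification w.r.t.\
variable-free $\ELp$-ontologies is decidable, and more precisely
NExpTime-complete. No acyclicity or regularity condition is imposed on either
kind of axiom. The lower bound already holds for acyclic role inclusions
together with concept inclusions of the form $A\sub\exists r.B$. Adding the
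bottom concept does not change the complexity. In contrast, adding nominals
(without the unique name assumption) makes unification undecidable, even if the
ontology is empty.
\end{abstract}

\section{Introduction}

In a description logic (DL), the notions of an application domain are
described by \emph{concept terms}, and background knowledge about them is
collected in an \emph{ontology}. The DL $\EL$ builds concept terms from the
top concept, conjunction and existential restrictions. An ontology of its
extension $\ELp$ may contain \emph{general concept inclusions} (GCIs) and
\emph{role inclusions} with a chain of roles on the left-hand side.
Subsumption w.r.t.\ such ontologies is polynomial \cite{BBL05}, and $\ELp$ is
the core of the ontology language OWL\,2\,EL.

Two concept terms are \emph{unifiable} if they become equivalent when
certain concept names, the variables, are replaced by concept terms. Baader and
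Narendran \cite{BN01} proposed this test as a way of discovering that a notion
has been modelled twice. Its outcome depends on the background knowledge. For
example, consider
\begin{gather*}
\mathsf{Fracture}\sqcap\exists\,\mathsf{site}.(\mathsf{Shaft}\sqcap
   \exists\,\mathsf{part\_of}.\mathsf{Femur}),\\
\mathsf{Fracture}\sqcap\exists\,\mathsf{site}.\mathsf{Femur}\sqcap
   \exists\,\mathsf{site}.\mathsf{Femoral\_shaft},
\end{gather*}
where $\mathsf{Femoral\_shaft}$ is the only variable. Without an ontology
these terms are not unifiable, since the first is not subsumed by
$\exists\,\mathsf{site}.\mathsf{Femur}$. Given the role inclusion
$\mathsf{site}\circ\mathsf{part\_of}\sub\mathsf{site}$, they are unified by
the intended definition
$\mathsf{Shaft}\sqcap\exists\,\mathsf{part\_of}.\mathsf{Femur}$ of the
variable.

Baader and Morawska \cite{BM10} proved that unification in $\EL$ is
NP-complete, also w.r.t.\ acyclic TBoxes. They left other members of the
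$\EL$-family and more expressive terminologies for future work. Baader,
Borgwardt and Morawska extended the NP upper bound to GCIs \cite{BBM12a}, and
then to role hierarchies and transitive roles \cite{BBM12b}. These results are
the closest to ours. They require the ontology to be \emph{cycle-restricted},
which means that it entails no subsumption
$C\sub\exists r_1.\cdots\exists r_n.C$ with $n\geq1$, and they allow only the
role inclusions $r\sub s$ and $r\circ r\sub r$. Under the same two
restrictions, unification without the top concept is PSpace-complete
\cite{BBBM16,BF24}. Unrestricted GCIs are treated in \cite{BM14} for matching,
and in \cite{BFM13} for hybrid unification, where a solution may be a cyclic
system of definitions rather than a substitution.

In this paper, we remove both restrictions and keep the original notion of a
unifier. We show that unification w.r.t.\ $\ELp$-ontologies is
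NExpTime-complete (Theorem~\ref{thm:main}). As in \cite{BBM12a,BBM12b}, the
ontology is part of the input and contains no variables. Role chains may have
any positive length; reflexivity axioms are not covered. The result extends to
the bottom concept. It does not extend to the logic $\EL^{++}$ of
\cite{BBL05}: we show that unification in $\EL$ with nominals, under the usual
semantics without unique names, is undecidable even without an ontology
(Theorem~\ref{thm:nominals}). For the logic with nominals and all Boolean
constructors, undecidability is due to Wolter and Zakharyaschev \cite{WZ08}.

The NP algorithms mentioned above assemble a unifier from atoms of the input.
With role chains this is no longer possible, since a unifier may need long
nestings of existential restrictions that do not occur in the input. We
describe these by a pushdown system, and must then decide whether they can be
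summarized in \emph{finite} concept terms. Several tools are borrowed. Terms of
the form $\exists r_1.\cdots\exists r_n.A$ were used under the name
\emph{particles} in \cite{BBBM16}. Summarizing a stack by a set of states is
standard for pushdown games \cite{Wal01}, and games with conditions on the
growth of the stack were studied in \cite{CDT02}. Our treatment of cyclic
dependencies between variables adapts the marker method of Krieger \cite{Kri82}
and Boyle \cite{Boy83} from symbolic dynamics, where periodic points are
likewise the obstruction to the existence of a sliding block map. The
undecidability proof uses Plaisted's shifted pairing \cite{Pla95,GV99}.

Section~\ref{sec:def} defines the problem, and Section~\ref{sec:subs}
provides the facts about subsumption that we need. Section~\ref{sec:cyc} solves
cyclic systems of existential constraints. Section~\ref{sec:dec} contains the
decision procedure and Section~\ref{sec:low} the matching lower bound. The
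bottom concept and nominals are considered in Section~\ref{sec:ext}, and
Section~\ref{sec:eq} restates the main result for equational theories.

\section{Unification in $\ELp$}\label{sec:def}

\subsection{The Description Logic $\ELp$}

\emph{Concept terms} are built from concept names using $\top$, $C\sqcap D$
and $\exists r.C$, where $r$ is a role name. An interpretation $\cI$ has a
non-empty domain, and assigns subsets of it to concept names and binary
relations on it to role names. It interprets $\top$ as the domain, $\sqcap$ as
intersection, and $\exists r.C$ as the set of elements with an
$r^\cI$-successor in $C^\cI$. Every concept term is a conjunction of concept
names and existential restrictions, called its \emph{conjuncts}; the empty
conjunction is $\top$.

An \emph{ontology} $\Ont$ is a finite set of GCIs $C\sub D$ and role
inclusions $r_1\circ\dots\circ r_k\sub r$ with $k\geq1$. Its \emph{models} are
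the interpretations with $C^\cI\subseteq D^\cI$ and
$r_1^\cI\circ\dots\circ r_k^\cI\subseteq r^\cI$ for all these axioms. Relations
are always composed from left to right. We write $C\sub_\Ont D$ if
$C^\cI\subseteq D^\cI$ in all models, and $C\equiv_\Ont D$ if this holds in
both directions. These relations are decidable in polynomial time
\cite{BBL05}. The index $\Ont$ will be omitted.

For a word $w=r_1\cdots r_n$ of role names, $\exists w.C$ stands for
$\exists r_1.\cdots\exists r_n.C$; in particular $\exists\varepsilon.C=C$. We
write $w\der v$ if $v$ arises from $w$ by zero or more replacements of a letter
$r$ by $r_1\cdots r_k$, where $r_1\circ\dots\circ r_k\sub r$ belongs to $\Ont$.
In this case $\exists v.C\sub\exists w.C$ and $|v|\geq|w|$.

\subsection{Unification w.r.t.\ an ontology}

The concept names are divided into \emph{variables} and \emph{constants}. A
term without variables is \emph{ground}, and \emph{ontologies are always
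assumed to be ground}. A \emph{substitution} maps variables to concept terms,
and is extended to concept terms homomorphically.

\begin{defi}
An \emph{$\ELp$-unification problem} consists of an ontology $\Ont$ and a
finite set $\Gamma$ of equations $C\equiv^?D$ between concept terms. A
\emph{unifier} is a substitution $\sigma$ such that
$\sigma(C)\equiv_\Ont\sigma(D)$ for all these equations. The problem is
\emph{solvable} if it has a unifier.
\end{defi}

We also use subsumptions $C\subq D$. They abbreviate $C\sqcap D\equiv^?C$,
and conversely an equation amounts to two subsumptions. We call $\Gamma$
\emph{flat} if it consists of subsumptions of the forms
\[
X\subq A,\qquad A\subq X,\qquad X\sqcap Y\subq Z,\qquad
\exists r.Y\subq Z,\qquad X\subq\exists r.Y,
\]
where $X,Y,Z$ are variables, not necessarily distinct, and $A$ is a constant
or $\top$. The left-hand sides $X\sqcap Y$ and $\exists r.Y$ are called
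\emph{compound}. Introducing a variable for each subterm makes a problem flat
in polynomial time, without affecting solvability.

A solvable problem has a ground unifier that uses only constants and roles
of the input. Indeed, in the terms $\sigma(X)$ one can replace every other
concept name by $\top$, and $\exists r.C$ by $C$ for every other role $r$. This
preserves equivalences, since a model of $\Ont$ remains one if these symbols
are interpreted as the domain and the identity relation.

\section{Subsumption in $\ELp$}\label{sec:subs}

Fix $\Ont$ and $\Gamma$, and let $\Rol$ be the set of their role names.
Ground terms are from now on built from the symbols of $\Ont$ and $\Gamma$. Let
$M$ consist of $\top$, the constants of $\Gamma$, and all subterms of the GCIs
of $\Ont$. The letter $m$ always denotes an element of $M$. We use a variant of
the canonical model construction of \cite{BBL05}.

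A ground term $E$ \emph{yields} $\exists a.G$ if it has a conjunct
$\exists r.F$ such that $F\sub\exists w.G$ for some $w$ with $a\der rw$. This
implies $E\sub\exists a.G$. Let $\widehat E$ be the conjunction of the
constants among the conjuncts of $E$ and of the existential restrictions in $M$
that $E$ yields. Thus $E\sub\widehat E$. We turn the ground terms into a graph
with the edges
\[
E\xrightarrow{r}F\quad\text{iff}\quad
\exists r.F\text{ is a conjunct of }E,\ \text{ or }\
\exists r.F\in M\text{ and }\widehat E\sub\exists r.F .
\]
If there is a path with label $v$ from $E$ to $F$, then $E\sub\exists v.F$.

\begin{lem}\label{lem:can}
Let $E,G$ be ground terms, $m\in M$ and $w\in\Rol^*$.
\begin{enumerate}
\item $E\sub m$ iff $\widehat E\sub m$.
\item $E\sub\exists w.G$ iff there is a path from $E$ to some $F\sub G$ whose
label $v$ satisfies $w\der v$.
\end{enumerate}
\end{lem}

\begin{proof}
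Let $\cI$ have the ground terms as its domain, let
$A^\cI=\{E\mid\widehat E\sub A\}$, and let $r^\cI$ consist of the pairs joined
by a path whose label $v$ satisfies $r\der v$. Then $\cI$ satisfies the role
inclusions. Induction on $G$ shows that $E\in G^\cI$ implies $E\sub G$, and
induction on $E$ shows $E\in E^\cI$.

We claim that $E\in m^\cI$ iff $\widehat E\sub m$. It suffices to consider
the conjuncts of $m$, and for constants this is the definition. Let
$m=\exists a.m'$. If $\widehat E\sub m$, then $E\xrightarrow{a}m'$, and thus
$E\in m^\cI$. Conversely, if $E\in m^\cI$, then a path with a label $v$ such
that $a\der v$ leads from $E$ to some $F\sub m'$. If its first edge comes from
a conjunct of $E$, then $E$ yields $m$. Otherwise
$\widehat E\sub\exists v.F\sub m$. This proves the claim, which in turn shows
that $\cI$ satisfies the GCIs. Hence $E\sub G$ iff $E\in G^\cI$, and both
statements follow.
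\end{proof}

The \emph{height} $\hgt(E)$ of a ground term is $0$ if $E\in M$. Otherwise it
is $1$ plus the maximum of $\hgt(F)$ over the conjuncts $\exists r.F$ of $E$,
where $\max\emptyset=0$. Every edge leads into $M$ or decreases the height.
Inspecting the first edge and the last vertex of the path in
Lemma~\ref{lem:can}(2) therefore gives the following.

\begin{cor}\label{cor:can}
Let $E,G$ be ground terms.
\begin{enumerate}
\item If $E\sub\exists a.G$, then $E$ yields $\exists a.G$, or
$E\sub m\sub\exists a.G$ for some $m\in M$.
\item If $E\sub\exists w.G$, then $E\sub\exists w.F$ for a ground term
$F\sub G$ with $\hgt(F)\leq\max(0,\hgt(E)-|w|)$. In particular, $F\in M$ if
$E\in M$.
\end{enumerate}
\end{cor}

\section{Cyclic existential constraints}\label{sec:cyc}

Without an ontology, $X\subq\exists r.X$ is unsolvable, and \cite{BM10} can
discard all cyclic dependencies between variables. With GCIs, such a cycle may
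be closed by elements of $M$. In this section, we determine when a whole system
of cycles can be closed simultaneously, subject to lower bounds from $M$.

A \emph{token graph} is a finite directed graph, possibly with loops and
parallel edges, with a set $S_v\subseteq M$ of \emph{tokens} for every vertex
$v$ and a relation $R_e\subseteq S_v\times S_{v'}$ for every edge $e$ from $v$
to $v'$. For a path $\pi=e_1\cdots e_p$ we put
$R_\pi=R_{e_1}\circ\dots\circ R_{e_p}$. The \emph{mergeable} pairs $(v,T)$,
where $T\subseteq S_v$, are defined inductively. The pair $(v,T)$ is mergeable
if $|T|\leq1$. It is also mergeable if, for every edge $e$ leaving $v$, say to
$v'$, there is a mergeable pair $(v',T')$ such that each token in $T$ has an
$R_e$-successor in $T'$.

\begin{defi}
A token graph is \emph{coherent} if the following holds.
\begin{itemize}
\item[(G1)] For every edge $e$ leaving $v$, each token in $S_v$ has an
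$R_e$-successor.
\item[(G2)] For every vertex $v$, the pair $(v,S_v)$ is mergeable.
\item[(G3)] For every non-empty path $\pi$ from a vertex $v$ to itself, there
is an $m\in S_v$ such that $(m,m)\in R_\pi$ and $(m',m)\in R_\pi^*$ for all
$m'\in S_v$.
\end{itemize}
\end{defi}

Coherence can be tested in time polynomial in the size of the graph and in
$2^{|M|^2}$: compute by saturation all mergeable pairs and all triples
$(v,R_\pi,v')$ with $\pi$ a non-empty path from $v$ to $v'$. Note also that
coherence is preserved when edges are deleted or duplicated.

\begin{prop}\label{prop:nec}
Consider a token graph with a ground term $P_v$ for every vertex and a
non-empty word $w_e$ for every edge. Assume that $S_v=\{m\mid m\sub P_v\}$ for
all $v$, and that every edge $e$ from $v$ to $v'$ satisfies
\[
P_v\sub\exists w_e.P_{v'}\quad\text{and}\quad
R_e=\{(m,m')\in S_v\times S_{v'}\mid m\sub\exists w_e.m'\}.
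\]
Then the graph is coherent.
\end{prop}

\begin{proof}
(G1) follows from Corollary~\ref{cor:can}(2). For (G2), we show by induction
on $\hgt(E)$ that $(v,\{m\mid m\sub E\})$ is mergeable whenever $E\sub P_v$.
Let $e$ lead from $v$ to $v'$. By the same corollary, $E\sub\exists w_e.F$ for
some $F\sub P_{v'}$ with $F\in M$ or $\hgt(F)<\hgt(E)$. In the first case take
$T'=\{F\}$. In the second take $T'=\{m'\mid m'\sub F\}$. Then $(v',T')$ is
mergeable by induction, and the corollary provides an $R_e$-successor in $T'$
for every $m\sub E$.

For (G3), let $\pi=e_1\cdots e_p$ be a non-empty path through
$v_0,\dots,v_p$, and put
\[
\Phi_\pi(F)=\exists w_{e_1}.(P_{v_1}\sqcap\exists w_{e_2}.(P_{v_2}\sqcap
\cdots\exists w_{e_p}.F)\cdots).
\]
If $E\sub\Phi_\pi(F)$, then $p$ applications of the corollary give terms
$F_0=E,F_1,\dots,F_p$ with $F_{i-1}\sub\exists w_{e_i}.F_i$ and
$\hgt(F_i)\leq\max(0,\hgt(E)-1)$ for $i\geq1$, where $F_i\sub P_{v_i}$ for
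$0<i<p$ and $F_p\sub F$. This has two consequences:
\begin{itemize}
\item[(a)] $E\sub\Phi_\pi(F')$ for some $F'\sub F$ with
$\hgt(F')\leq\max(0,\hgt(E)-1)$;
\item[(b)] if $E\in S_{v_0}$ and $F\in S_{v_p}$, then $(E,F)\in R_\pi$.
\end{itemize}
Now let $v_0=v_p=v$ and $E_0=P_v$, so that $E_0\sub\Phi_\pi(E_0)$. Given
$E_i\sub\Phi_\pi(E_i)$, statement (a) provides $E_{i+1}$ with
$E_{i+1}\sub E_i\sub\Phi_\pi(E_{i+1})$. As the heights decrease, $m:=E_t$ lies
in $M$ for some $t\geq1$. We have $m\in S_v$ and $m\sub\Phi_\pi(m)$. Moreover,
$m'\sub E_0\sub\Phi_{\pi^t}(m)$ for all $m'\in S_v$, because $E_i\sub P_v$ for
all $i$. Thus (b) yields (G3).
\end{proof}

For the converse, we move the tokens by a rule that looks only at a bounded
number of recent edges. A \emph{selector} of an edge $e$ from $v$ to $v'$ is a
function $S_v\to S_{v'}$ contained in $R_e$. A sequence of selectors along a
path \emph{collapses} if the image of their composition has at most one
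element. Clearly, a sequence collapses if a contiguous part of it does.

\begin{lem}\label{lem:local}
For a coherent token graph there are numbers $\ell,n\geq1$, with $\ell$
larger than the number of vertices, and for every path $\pi$ of length $\ell$ a
selector $g_\pi$ of its last edge, such that the following holds. For every
path of length $\ell+n-1$, the selectors of its $n$ consecutive subpaths of
length $\ell$ collapse.
\end{lem}

\begin{proof}
We prepare two ways of collapsing, and use markers to choose between them.

\emph{Blocks.} By (G1) and (G2), there are $k\geq2$ and, for every non-empty
path $\pi$ of length at most $k$, a selector $s_\pi$ of its last edge such that
$s_{e_1},s_{e_1e_2},\dots,s_{e_1\cdots e_k}$ collapses for every path
$e_1\cdots e_k$. To obtain them, let $k$ bound the depth of the derivations
showing that the pairs $(v,S_v)$ are mergeable, follow these derivations, and
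make all remaining choices by (G1).

\emph{Periodic paths.} Let $c=c_1\cdots c_p$ be a closed path. Form the graph
of all pairs $(i,m)$, where $i$ is taken modulo $p$ and $m$ is a token at the
source of $c_i$, with an edge from $(i,m)$ to $(i+1,m')$ if
$(m,m')\in R_{c_i}$. By (G1) and (G3), it has a cycle of length $p$ that is
reachable from all its vertices. Map each vertex of this cycle to the next one,
and each other vertex to its successor on a shortest path to the cycle. This
defines selectors $f^c_1,\dots,f^c_p$ of $c_1,\dots,c_p$. The cycle has exactly
one vertex for each $i$, so any $p|M|$ cyclically consecutive ones collapse.

Call a path of length $2k$ \emph{periodic} if, as a word of edges, its least
period $p$ is smaller than $k$. Its last $p$ edges then form a closed path that
is not a proper power. Fix one representative $c$ of each rotation class of
such closed paths. The last $p$ edges are $c_{i+1}\cdots c_pc_1\cdots c_i$ for
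a unique representative $c$ and a unique $i\in\{1,\dots,p\}$, and we associate
$f^c_i$ with the periodic path.

Suppose that two consecutive subpaths of length $2k$ of some path are
periodic, with least periods $p$ and $p'$. By the theorem of Fine and Wilf
\cite{FW65}, a word of length at least $p+p'$ with periods $p$ and $p'$ has
period $\gcd(p,p')$. This applies to the overlap of the two subpaths. Hence
both have period $\gcd(p,p')$, so $p=p'$, and the associated selectors are
$f_i^c$ and $f_{i+1}^c$ for the same $c$. Consequently, the selectors
associated with $k|M|$ consecutive periodic subpaths collapse.

\emph{Markers.} This step is Krieger's construction \cite{Kri82}. Enumerate
the non-periodic paths of length $2k$ as $u_1,\dots,u_N$. Given a path
$e_1e_2\cdots$, mark its positions in $N$ rounds. In round $i$, mark every
position at which an occurrence of $u_i$ ends, unless a position at distance
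less than $k$ was marked in an earlier round. Two occurrences of $u_i$ cannot
end at distance less than $k$, since $u_i$ is not periodic. Therefore:
\begin{itemize}
\item distinct marks have distance at least $k$;
\item if a non-periodic subpath of length $2k$ ends at $t$, then there is a
mark at distance less than $k$ from $t$;
\item whether $t$ is marked depends only on the edges at distance at most
$\Delta:=(N+1)k$ from $t$ (by induction, distance $(i+1)k$ suffices for round
$i$).
\end{itemize}

\emph{The rule.} The \emph{block} of a mark $j$ consists of the positions
$j+\Delta+1,\dots,j+\Delta+k$. Distinct blocks are disjoint. At a position $t$
in the block of $j$, use the selector $s_{e_{j+\Delta+1}\cdots e_t}$. At any
other position $t$, use the selector associated with $e_{t-2k+1}\cdots e_t$ if
this path is periodic, and a fixed selector of $e_t$ otherwise. This choice
depends only on $e_{t-2\Delta-k},\dots,e_t$. It thus defines $g_\pi$ for any
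$\ell>2\Delta+k$, and we take $\ell$ larger than the number of vertices.

Let $n=\Delta+(|M|+3)k+1$, and consider the positions $\ell,\dots,\ell+n-1$
of a path. If they include a whole block, their selectors collapse. Otherwise
there is no mark between $\ell-\Delta-1$ and $\ell+(|M|+2)k$. Then each
position $t$ with $\ell+k\leq t\leq\ell+(|M|+1)k$ lies outside all blocks and
has distance at least $k$ from all marks. So the subpaths of length $2k$ ending
at these positions are periodic, their associated selectors are used, and these
collapse.
\end{proof}

\begin{prop}\label{prop:suff}
Consider a coherent token graph with a ground term $G_v$ for every vertex and
a word $w_e$ for every edge. Assume that $m\sub G_v$ for all $m\in S_v$, and
$m\sub\exists w_e.m'$ for all $(m,m')\in R_e$. Then there are ground terms
$P_v\sub G_v$ such that $m\sub P_v$ for all $m\in S_v$, and
$P_v\sub\exists w_e.P_{v'}$ for every edge $e$ from $v$ to $v'$.
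\end{prop}

\begin{proof}
Take $\ell$, $n$ and the selectors from Lemma~\ref{lem:local}, and let
$K=\ell+n-1$. The first $\ell-1$ edges of a path $\pi$ of length $K$ contain a
non-empty closed path. By (G3) and (G1), the token sets are non-empty from
there on. Thus the composition of the $n$ selectors of $\pi$ has exactly one
value, which we call $\mu(\pi)$. If $e\pi e'$ is a path of length $K+1$, then
its last selector maps $\mu(e\pi)$ to $\mu(\pi e')$, and hence
\begin{equation}\label{eq:mu}
\mu(e\pi)\sub\exists w_{e'}.\mu(\pi e').
\end{equation}
For a path $\pi$ of length at most $K$ that ends in $v$, define
\[
T(\pi)=\mu(\pi)\ \text{ if }|\pi|=K,\qquad
T(\pi)=G_v\sqcap\bigsqcap_{e'\text{ leaves }v}\exists w_{e'}.T(\pi e')
\ \text{ otherwise.}
\]
Let $P_v$ be $T$ of the empty path at $v$. Then $P_v\sub G_v$.

We have $T(e\pi)\sub T(\pi)$ whenever $e\pi$ is a path and $|\pi|<K$. For
$|\pi|=K-1$ this follows from \eqref{eq:mu} and the assumption on the terms
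$G_v$, and for shorter paths by downward induction. Taking $\pi$ empty gives
$P_v\sub\exists w_e.T(e)\sub\exists w_e.P_{v'}$.

Finally, let $m\in S_v$. Move $m$ along a path $\pi$ starting in $v$, using
fixed selectors for the first $\ell-1$ edges and those of
Lemma~\ref{lem:local} afterwards. The resulting tokens $m_\pi$ satisfy
$m_\pi\sub\exists w_{e'}.m_{\pi e'}$, and $m_\pi=\mu(\pi)$ if $|\pi|=K$.
Downward induction gives $m_\pi\sub T(\pi)$, and in particular $m\sub P_v$.
\end{proof}

\section{The decision problem}\label{sec:dec}

Role inclusions cause a second kind of infinity, which does not come from a
variable occurring in one of its own upper bounds.

\begin{exa}
Let $\Gamma=\{X\subq\exists a.A,\ \exists r.X\subq X\}$ and
$\Ont=\{r\circ a\circ b\sub a\}$. By Corollary~\ref{cor:can}(1), a unifier with
$\sigma(X)\sub\exists ab^n.A$ also satisfies
$\sigma(X)\sub\exists ab^{n+1}.A$. No concept term meets all these demands, so
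the problem is unsolvable. If we add $A\sub\exists b.A$ to $\Ont$, then all of
them follow from the first, and $X\mapsto\exists a.A$ is a unifier.
\end{exa}

We treat such demands as configurations of a pushdown system in which the
lower part of the stack may be replaced by an element of $M$. Throughout this
section, $\Gamma$ is flat, $\Var$ is its set of variables, $d=|\Var|^2$, and
$\Lambda=\Var\cup M$.

\subsection{Frames and closed sets}

A frame records how a prospective unifier is related to $M$.

\begin{defi}
A \emph{frame} consists of
\begin{itemize}
\item sets $L_X,U_X\subseteq M$ (lower and upper bounds) for every
$X\in\Var$; for $m\in M$ we put $L_m=\{m'\mid m'\sub m\}$ and $U_m=\{m\}$;
\item a set $B_C\subseteq M$ of existential restrictions for every left-hand
side $C=\exists r.Y$ of $\Gamma$; for $C=X\sqcap Y$ we put $B_C=U_X\cup U_Y$,
and in both cases $U_C=\{m\mid\bigsqcap B_C\sub m\}$;
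\item a function $\rk:\Var\times\Var\to\{0,\dots,d,\infty\}$;
\item a token graph $\Pi$ with vertex set $\Lambda$ and token sets
$L_\lambda$, in which parallel edges carry different relations.
\end{itemize}
These data must satisfy the following conditions.
\begin{itemize}
\item[(F1)] $A\in U_X$ for every $X\subq A$ in $\Gamma$, $A\in L_X$ for every
$A\subq X$ in $\Gamma$, and $U_Z\subseteq U_C$ for every $C\subq Z$ in $\Gamma$
with $C$ compound.
\item[(F2)] $m\sub m'$ for all $m\in L_X$ and $m'\in U_X$.
\item[(F3)] If $\rk(X,Z)<\infty$, then $U_Z\subseteq U_X$. If $\rk(X,Z)=0$,
then $U_X\cap L_Z\neq\emptyset$.
\item[(F4)] $\Pi$ is coherent.
\end{itemize}
\end{defi}

A finite value of $\rk(X,Z)$ expresses that $X$ is to be subsumed by $Z$. The
value itself ensures that such subsumptions are not justified in a circular
way.

Fix a frame. A \emph{particle} is a formal expression $p=w\lambda$ with
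$w\in\Rol^*$ and $\lambda\in\Lambda$. Its \emph{length} is $|w|$, and its
\emph{profile} is the pair $(\rho(p),\lambda)$, where
\[
\rho(p)=\{(m,m')\in M\times L_\lambda\mid m\sub\exists w.m'\}.
\]
We write $\dom(p)$ for the set of first components of $\rho(p)$. By
Corollary~\ref{cor:can}(2), if $p$ has the profile $\varphi=(\rho,\lambda)$,
then $ap$ has the profile $a\varphi:=(\rho_a\circ\rho,\lambda)$, where
$\rho_a=\{(m,m')\mid m\sub\exists a.m'\}$.

The set of \emph{states} is $Q=\Var\times\{0,\dots,d\}$, and we write $X^j$
for $(X,j)$. A \emph{claim} is a pair of a state and a particle. Informally,
$(X^j,w\lambda)$ says that $X$ is subsumed by $\exists w.\lambda$, with a
witness of rank at most $j$. A set $W$ of claims \emph{covers} a claim if it
contains it, or if the claim can be written as $(q,up)$ such that $(q,um)\in W$
for some $m\in\dom(p)$. In the latter case we say that it is covered \emph{by a
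cut}.

A \emph{requirement} is a set $K\subseteq Q\times\Rol^*$ of alternatives. The
set $W$ \emph{meets $K$ at} the particle $p$ if it covers $(q,wp)$ for some
$(q,w)\in K$. The \emph{initial requirements} are
\begin{itemize}
\item[(I1)] $\{(X^d,r)\}$ at $Y$, for every $X\subq\exists r.Y$ in $\Gamma$;
\item[(I2)] $\{(Y^0,w)\mid a\der rw\}$ at $m$, for every left-hand side
$C=\exists r.Y$ and every $\exists a.m\in B_C$.
\end{itemize}
The \emph{requirements of a claim} $(Z^j,ap)$, where $a\in\Rol$ and $p$ ends
in $\lambda$, are
\begin{itemize}
\item[(R1)] $\{(X^j,a),(Y^j,a)\}$, for every $C\subq Z$ in $\Gamma$ with
$C=X\sqcap Y$ and $U_C\cap\dom(ap)=\emptyset$;
\item[(R2)] $\{(Y^j,w)\mid a\der rw\}$, for every $C\subq Z$ in $\Gamma$ with
$C=\exists r.Y$ and $U_C\cap\dom(ap)=\emptyset$;
\item[(R3)] $\{(X^{\min(i-1,j)},a)\}$, for every $X$ with
$i=\rk(X,Z)\in\{1,\dots,d\}$;
\item[(R4)] the empty set, which cannot be met, in case $\Pi$ has no edge from
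$Z$ to $\lambda$ with the relation $\rho(ap)\cap(L_Z\times M)$.
\end{itemize}
They depend only on the state, the letter $a$, and the profile of $p$.
Finally, for $m\in M$ and $Z\in\Var$ let
\[
D_m=\{X^j\in Q\mid m\in U_X\},\qquad D_Z=\{X^j\in Q\mid\rk(X,Z)\leq j\}.
\]

\begin{defi}
A set $W$ of claims is \emph{closed} if
\begin{itemize}
\item for all $q\in Q$ and $\lambda\in\Lambda$, we have $(q,\lambda)\in W$ iff
$q\in D_\lambda$;
\item $W$ meets the initial requirements;
\item for every $(q,ap)\in W$, it meets all requirements of this claim at $p$.
\end{itemize}
It is \emph{strictly closed} if this holds without using cuts. It is
\emph{shallow} if there is a number $k$ such that, whenever $(q,up)\in W$ and
$|u|\geq k$, we have $(q,um)\in W$ for some $m\in\dom(p)$.
\end{defi}

\begin{lem}\label{lem:unif-closed}
If $\Gamma$ is solvable, then some frame has a strictly closed, shallow set
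of claims.
\end{lem}

\begin{proof}
Let $\sigma$ be a ground unifier. Put $L_X=\{m\mid m\sub\sigma(X)\}$ and
$U_X=\{m\mid\sigma(X)\sub m\}$. For $C=\exists r.Y$, let $B_C$ consist of the
existential restrictions in $M$ that $\sigma(C)$ yields. For every compound
$C$ we have $\sigma(C)\sub\bigsqcap B_C\sub\widehat{\sigma(C)}$. Thus
Lemma~\ref{lem:can}(1) gives $U_C=\{m\mid\sigma(C)\sub m\}$.

Whenever $\sigma(X)\sub\exists w.\sigma(\lambda)$ with $w\neq\varepsilon$,
the graph $\Pi$ has an edge from $X$ to $\lambda$ with the relation
$\rho(w\lambda)\cap(L_X\times M)$; of parallel edges with the same relation we
keep one. It is coherent by Proposition~\ref{prop:nec}, applied with
$P_\lambda=\sigma(\lambda)$.

If $\sigma(X)\sub\sigma(Z)$, choose a ground term $E_{X,Z}$ of least height
with $\sigma(X)\sub E_{X,Z}\sub\sigma(Z)$. The \emph{level} of a ground term
$E$ is the number of distinct positive values $\hgt(E_{X,Z})$ that are at most
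$\hgt(E)$. Levels lie in $\{0,\dots,d\}$, they are monotone in the height, and
the elements of $M$ have level $0$. Let $\rk(X,Z)$ be the level of $E_{X,Z}$,
or $\infty$ if $\sigma(X)\not\sub\sigma(Z)$. If $\rk(X,Z)=0$, then
$E_{X,Z}\in M$. If $0<\rk(X,Z)<\infty$, then every term of smaller height than
$E_{X,Z}$ has smaller level. Conditions (F1)--(F4) are now immediate.

Let $W$ consist of the claims $(X^j,w\lambda)$ that have a \emph{witness},
that is, a ground term $E$ of level at most $j$ with
$\sigma(X)\sub\exists w.E$ and $E\sub\sigma(\lambda)$. Then $(q,\lambda)\in W$
iff $q\in D_\lambda$. The requirements (I1) and (I2) are met with the witnesses
$\sigma(Y)$ and $m$. We shall use that, by Corollary~\ref{cor:can}(2),
\begin{equation}\label{eq:dom}
m\sub\exists v.\sigma(\lambda)\quad\text{implies}\quad m\in\dom(v\lambda).
\end{equation}

Let $(Z^j,av\lambda)\in W$ have the witness $E$. Requirement (R4) does not
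arise. For (R1) and (R2), we have $\sigma(C)\sub\exists av.E$ and
$U_C\cap\dom(av\lambda)=\emptyset$. By \eqref{eq:dom} and
Corollary~\ref{cor:can}(1), $\sigma(C)$ yields $\exists a.\exists v.E$. For
$C=X\sqcap Y$, it follows that $\sigma(X)$ or $\sigma(Y)$ is subsumed by
$\exists av.E$. For $C=\exists r.Y$, it follows that
$\sigma(Y)\sub\exists wv.E$ for some $w$ with $a\der rw$. In both cases the
requirement is met with the same witness. For (R3), apply
Corollary~\ref{cor:can}(2) to $E_{X,Z}\sub\exists av.E$. This gives $E'\sub E$
of level at most $i-1$ with $\sigma(X)\sub\exists av.E'$. One of $E$ and $E'$
is a witness for $(X^{\min(i-1,j)},av\lambda)$. So $W$ is strictly closed.

Let $k$ bound the heights of the terms $\sigma(X)$, and let
$(X^j,uv\lambda)\in W$ with $|u|\geq k$. Corollary~\ref{cor:can}(2) gives an
$m$ with $\sigma(X)\sub\exists u.m$ and $m\sub\exists v.\sigma(\lambda)$. Thus
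$(X^j,um)\in W$, and $m\in\dom(v\lambda)$ by \eqref{eq:dom}. So $W$ is shallow.
\end{proof}

\begin{lem}\label{lem:closed-unif}
If some frame has a finite closed set $W$ of claims, then $\Gamma$ is
solvable.
\end{lem}

\begin{proof}
Consider the token graph on $\Lambda$ with token sets $L_\lambda$ that has,
for each $(X^j,w\lambda)\in W$ with $w\neq\varepsilon$, an edge from $X$ to
$\lambda$ with the word $w$ and the relation $\rho(w\lambda)\cap(L_X\times M)$.
By (R4), it arises from $\Pi$ by deleting and duplicating edges, so it is
coherent. By (F2), Proposition~\ref{prop:suff} applies with
$G_\lambda=\bigsqcap U_\lambda$, and provides terms $P_\lambda$. Note that
$P_m\equiv m$. Define $N(m,i)=m$ for all $i$, and
\[
N(X,0)=P_X,\qquad
N(X,i+1)=\bigsqcap U_X\ \sqcap
\bigsqcap_{(X^j,w\lambda)\in W,\ w\neq\varepsilon}
\exists w.N(\lambda,\min(i,j)).
\]
We have $N(\lambda,i)\sub N(\lambda,i+1)$. For $i=0$ this holds by the choice
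of the terms $P_\lambda$, and for larger $i$ by induction. Put
$\sigma(X)=N(X,d+1)$. Since $m'\sub P_\lambda$ for all $m'\in L_\lambda$, we
obtain
\begin{equation}\label{eq:cut}
m\in\dom(v\lambda)\quad\text{implies}\quad
m\sub\exists v.N(\lambda,j)\text{ for all }j.
\end{equation}

Call a claim $(X^j,w\lambda)$ \emph{valid} if
$\sigma(X)\sub\exists w.N(\lambda,j)$. We show in three steps that all claims
covered by $W$ are valid.
\begin{enumerate}
\item Claims in $W$ with $w\neq\varepsilon$ or $\lambda\in M$ are valid by the
definition of $\sigma(X)$.
\item Claims covered by a cut are valid by Step~1 and \eqref{eq:cut}.
\item Let $(X^j,Z)\in W$ with $Z\in\Var$. Then $i:=\rk(X,Z)\leq j$, and it
suffices to show $\sigma(X)\sub N(Z,i)$. If $i=0$, then (F3) gives an $m$ with
$\sigma(X)\sub m\sub P_Z$. Let $i>0$. By (F3),
$\sigma(X)\sub\bigsqcap U_Z$. The remaining parts of $N(Z,i)$ have the form
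$\exists w.N(\lambda,\min(i-1,j'))$ with $(Z^{j'},w\lambda)\in W$ and
$w\neq\varepsilon$. By (R3), the claim $(X^{\min(i-1,j')},w\lambda)$ is
covered, and it is valid by Step~1 or~2.
\end{enumerate}

It remains to check the subsumptions in $\Gamma$. Those of the forms
$X\subq A$ and $A\subq X$ are solved because of (F1). For $X\subq\exists r.Y$,
requirement (I1) gives
$\sigma(X)\sub\exists r.N(Y,d)\sub\exists r.\sigma(Y)$.

Consider $C\subq Z$ with $C$ compound. We have
$\sigma(C)\sub\bigsqcap B_C$; for $C=\exists r.Y$ this follows from (I2).
Hence $\sigma(C)\sub m$ for all $m\in U_C$, and in particular for all
$m\in U_Z$. Now let $(Z^j,av\lambda)\in W$. We need
$\sigma(C)\sub\exists av.N(\lambda,j)$. If $U_C\cap\dom(av\lambda)$ is not
empty, this follows from \eqref{eq:cut}. Otherwise it follows from the validity
of the claim by which (R1) or (R2) is met. Thus $\sigma(C)\sub\sigma(Z)$.
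\end{proof}

\subsection{Certificates}

We connect the two lemmas by a certificate of exponential size. It can be
extracted from a strictly closed, shallow set, and it describes a finite closed
set.

A \emph{type} $\theta$ consists of a set $D(\theta)\subseteq Q$ and a
\emph{profile} $(\rho,\lambda)$, where $\lambda\in\Lambda$ and
$\rho\subseteq M\times L_\lambda$. We write $\dom(\theta)$ for the set of first
components of $\rho$. The type $\theta_\lambda$ consists of $D_\lambda$ and the
profile of the particle $\lambda$. A \emph{node} is a pair $(\theta,H)$ of a
type and a set of at most $|M|$ types. We put
\[
\theta^+=(\theta,\{\theta_m\mid m\in\dom(\theta)\}).
\]
Intuitively, a node describes a particle $up$ together with the particles $um$
that result from cutting off $p$. The numbers of types and nodes are at most
exponential in the size of the input.

\begin{defi}
A \emph{certificate} for a frame consists of a graph $\cA$ on the types and a
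graph $\cB$ on the nodes, both with edges labelled by role names, and a
function $h$ from the edges of $\cB$ to $\{0,\dots,b\}$, where $b$ is the
number of these edges. The following must hold, where paths may be empty.
\begin{itemize}
\item[(C1)] If $\theta'\xrightarrow{a}\theta$ in $\cA$ and $\theta$ has the
profile $\varphi$, then $\theta'$ has the profile $a\varphi$, and $\cB$ has an
edge $(\theta',H')\xrightarrow{a}\theta^+$ for some $H'$.
\item[(C2)] If $(\theta',H')\xrightarrow{a}(\theta,H)$ in $\cB$, then
$\theta'\xrightarrow{a}\theta$ in $\cA$, and every member of $H'$ has an
$a$-edge in $\cA$ to a member of $H$.
\item[(C3)] For every initial requirement $K$ at $\lambda$, there are
$(q,w)\in K$ and a path in $\cA$ with label $w$ from a type $\theta$ with
$q\in D(\theta)$ to $\theta_\lambda$.
\item[(C4)] Let $e$ be an edge $(\theta',H')\xrightarrow{a}(\theta,H)$ of
$\cB$, let $q\in D(\theta')$, and let $K$ be one of the requirements determined
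by $q$, $a$ and the profile of $\theta$. Then there are $(q',w)\in K$ and a
type $\theta''$ with $q'\in D(\theta'')$ such that
\begin{itemize}
\item[(a)] $\cA$ has a path with label $w$ from $\theta''$ to a member of $H$,
or
\item[(b)] $\cB$ has a path with label $w$ from some $(\theta'',H'')$ to
$(\theta,H)$ on which $h$ is at least $h(e)$ for the last edge, and larger than
$h(e)$ for all other edges.
\end{itemize}
\end{itemize}
\end{defi}

\begin{lem}\label{lem:closed-cert}
A frame with a strictly closed, shallow set $W$ has a certificate.
\end{lem}

\begin{proof}
For a particle $p$, let the type $\theta(p)$ consist of
$\{q\mid(q,p)\in W\}$ and the profile of $p$. Then
$\theta(\lambda)=\theta_\lambda$. For a word $u$, let
\[
\nu(u,p)=(\theta(up),\{\theta(um)\mid m\in\dom(p)\}),
\]
so that $\nu(\varepsilon,p)=\theta(p)^+$. The graph $\cA$ has all edges
$\theta(ap)\xrightarrow{a}\theta(p)$, and $\cB$ has all edges
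$\nu(au,p)\xrightarrow{a}\nu(u,p)$. We say that $(u,p)$ \emph{produces} the
latter edge. Conditions (C1)--(C3) hold by construction.

Let $k$ be as in the definition of shallowness. Let $h(e)$ be the maximum of
$\min(k,|u|)$ over the pairs $(u,p)$ producing $e$. Only the order of these
values matters, so they can afterwards be renumbered to lie in
$\{0,\dots,b\}$.

To verify (C4) for $e$, $q$ and $K$, take a pair $(u,p)$ at which the maximum
is attained. Then $(q,aup)\in W$, and thus $(q',wup)\in W$ for some
$(q',w)\in K$. If $|u|\geq k$, then $(q',wum)\in W$ for some $m\in\dom(p)$. The
path from $\theta(wum)$ to $\theta(um)$ satisfies (a). If $|u|<k$, then
$h(e)=|u|$. Write $w=a_{t-1}\cdots a_0$, and consider the path from $\nu(wu,p)$
to $\nu(u,p)$ whose edge for $a_i$ is produced by $(a_{i-1}\cdots a_0u,p)$. The
value of $h$ on this edge is at least $\min(k,|u|+i)$, so the path satisfies
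(b).
\end{proof}

\begin{lem}\label{lem:cert-closed}
A frame with a certificate has a finite closed set of claims.
\end{lem}

\begin{proof}
Fix one alternative and one path for each instance of (C3) and (C4), and let
$\ell\geq1$ bound the lengths of these finitely many paths. Say that $w\lambda$
\emph{has type} $\theta$ if $\cA$ has a path with label $w$ from $\theta$ to
$\theta_\lambda$. A particle may have several types, but by (C1) all of them
carry its profile. Call a path $e_t\cdots e_1e_0$ in $\cB$, with last edge
$e_0$, \emph{tame} if $i\leq\ell\cdot h(e_i)$ for all $i$. This implies
$t\leq\ell b$. Empty paths are tame.

Let $W$ consist of the claims $(q,up)$ such that $p$ has length at most
$\ell(b+1)$ and has a type $\tau$, and a tame path with label $u$ leads from a
node $(\theta',H')$ with $q\in D(\theta')$ to $\tau^+$. This set is finite. It
contains $(q,\lambda)$ iff $q\in D_\lambda$, and it meets the initial
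requirements by (C3).

Consider $(q,up)\in W$ as above, with $up$ of positive length. We may assume
that $u\neq\varepsilon$: otherwise (C1) allows us to move the first letter of
$p$ into $u$, and a path with one edge is tame. So let $u=au'$, let the tame
path be $e_t\cdots e_0$, and let $(\theta,H)$ be the target of $e_t$. By (C2),
the particle $u'p$ has type $\theta$, and every member of $H$ is a type of
$u'm$ for some $m\in\dom(p)$. Let $K$ be a requirement of the claim, and take
$(q',w)\in K$ as fixed for $e_t$, $q$ and $K$ in (C4). We show that $W$ covers
$(q',wu'p)$.

In case (a), $wu'm$ has type $\theta''$ for some $m\in\dom(p)$, and its
length is at most $\ell+\ell b$. Hence $(q',wu'm)\in W$, by way of the empty
path, and the claim is covered by a cut.

In case (b), replace $e_t$ by the path $f_{s-1}\cdots f_0$ provided by (C4),
where $0\leq s\leq\ell$. The edge $f_i$ receives the index $t+i$. For $i=0$ we
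have $t\leq\ell h(e_t)\leq\ell h(f_0)$, and for $i>0$ we have
$t+i\leq\ell(h(e_t)+1)\leq\ell h(f_i)$. So the new path is tame, and
$(q',wu'p)\in W$.
\end{proof}

\subsection{The algorithm}

\begin{algo}\label{alg}
Given $\Ont$ and a flat $\Gamma$:
\begin{enumerate}
\item Guess the data of a frame, and fail unless (F1)--(F4) hold.
\item Guess $\cA$, $\cB$ and $h$, and fail unless (C1)--(C4) hold.
\item Answer ``solvable.''
\end{enumerate}
\end{algo}

\begin{thm}\label{thm:upper}
Solvability of $\ELp$-unification problems is decidable in NExpTime.
\end{thm}

\begin{proof}
Algorithm~\ref{alg} is sound by Lemmas~\ref{lem:cert-closed}
and~\ref{lem:closed-unif}, and complete by Lemmas~\ref{lem:unif-closed}
and~\ref{lem:closed-cert}. The graph $\Pi$ has at most
$|\Lambda|^2\cdot2^{|M|^2}$ edges, and the rest of a frame has polynomial size.
Conditions (F1)--(F3) need polynomially many subsumption tests, and (F4) can be
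tested in exponential time. A certificate has at most exponential size, and
(C1) and (C2) are checked directly.

There are at most exponentially many instances of (C3) and (C4). For a
requirement $K$ and a state $q'$, the language $\{w\mid(q',w)\in K\}$ is empty,
a singleton, or of the form $\{w\mid a\der rw\}$. It thus has a context-free
grammar of polynomial size. The labels of the admissible paths form a regular
language, given by a non-deterministic automaton of size polynomial in that of
the certificate. Whether two such languages intersect is decidable in time
polynomial in the sizes of the grammar and the automaton.
\end{proof}

\section{A matching lower bound}\label{sec:low}

We reduce the following NExpTime-complete tiling problem \cite{Fur84,Pap94}.
Given a finite set $T$ of tiles, relations $H,V\subseteq T\times T$, a tile
$t_0$, and $n\geq1$ in unary, is there a map $\{0,\dots,2^n-1\}^2\to T$ with
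value $t_0$ at $(0,0)$ whose values at horizontally and vertically consecutive
positions are related by $H$ and $V$, respectively? Role inclusions will force
a unifier to choose a tile for every position, and condition (G3) will compare
any two of these choices.

A \emph{cell} is a word $txy$ with $t\in T$ and $x,y\in\{0,1\}^n$, read as
numbers, such that $t=t_0$ if $x=y=0$. The pair $(txy,t'x'y')$ is a
\emph{horizontal conflict} if $x'=x+1$, $y'=y$ and $(t,t')\notin H$. Vertical
conflicts are defined analogously. Cells $c,c'$ are \emph{compatible} if
neither $(c,c')$ nor $(c',c)$ is a conflict. A tiling is thus a choice of
pairwise compatible cells, one for each position.

A pair of cells is not a horizontal conflict iff $(t,t')\in H$, or $y$ and
$y'$ differ in some bit, or the $(n+1)$-bit representations of $x+1$ and $x'$
differ in some bit. This is a union of polynomially many products $A\times B$
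of sets of cells recognized by finite automata of polynomial size.
Intersecting four such unions, we can compute in polynomial time automata for
sets $A_i,B_i$ of cells such that the compatibility relation is
$\bigcup_{i}A_i\times B_i$. Let $C_1,\dots,C_4$ be the classes of cells
according to the parities of $x$ and $y$. Any two cells in the same class are
compatible.

We construct a graph $\cG$ with edge labels in $T\cup\{0,1\}$. It has
distinguished vertices, called \emph{junctions}, namely $z_0,z_1,z_2$ and the
\emph{tests} $\alpha_i,\beta_i,\gamma_j$. They are connected by \emph{links},
each carrying a set of cells:
\begin{itemize}
\item $z_0\to z_1\to z_2\to z_0$, and $z_2\to\xi\to z_0$ for every test $\xi$;
these links carry all cells and are called \emph{universal};
\item $\alpha_i\to\beta_i$ with $A_i$, $\beta_i\to\alpha_i$ with $B_i$, and
$\gamma_j\to\gamma_j$ with $C_j$.
\end{itemize}
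To obtain $\cG$, replace each link by a private copy of an automaton for its
set, identifying the initial and the final state with the two junctions. All
cells have the same length, so we can take these automata to be layered, with
tiles occurring only on the edges that leave the initial state.

The ontology $\Ont$ uses a constant $Q_\xi$ for every vertex $\xi$ of $\cG$.
Its roles are the elements of $T\cup\{0,1\}$ and further roles
$g,g_0,g_1,s_0,\dots,s_{2n}$. Its axioms are
\begin{align*}
Q_\xi&\sub\exists a.Q_{\xi'}&&\text{for every edge }\xi\xrightarrow{a}\xi'
   \text{ of }\cG,\\
g_b\circ s_{i+1}\circ b&\sub s_i&&\text{for }b\in\{0,1\}\text{ and }0\leq i<2n,\\
g\circ t&\sub s_{2n}&&\text{for }t\in T.
\end{align*}
The set $\Gamma$ consists of
\[
X_0\subq\exists s_0.X,\qquad
\exists g_b.X_{i+1}\subq X_i\quad(b\in\{0,1\},\ 0\leq i<2n),\qquad
\exists g.X\subq X_{2n}.
\]
The graph $\cG$ is a model of $\Ont$ if $Q_\xi$ is interpreted as $\{\xi\}$ and
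the further roles as empty.

\begin{lem}
If $\Gamma$ is solvable w.r.t.\ $\Ont$, then there is a tiling.
\end{lem}

\begin{proof}
Let $\sigma$ be a ground unifier and $P=\sigma(X)$. No $m\in M$ is subsumed
by $\exists s_i.\top$, since $m$ is non-empty in $\cG$ while $s_i$ is empty. We
show that $\sigma(X_i)\sub\exists s_iv.P$ for all $v\in\{0,1\}^i$. This holds
for $i=0$. If it holds for $i$, then $\exists g_b.\sigma(X_{i+1})$ yields
$\exists s_i.\exists v.P$ by Corollary~\ref{cor:can}(1). Since $s_i\der g_bw$
implies $s_{i+1}b\der w$, we get $\sigma(X_{i+1})\sub\exists s_{i+1}bv.P$. The
same argument for the last subsumption gives, for every $v\in\{0,1\}^{2n}$, a
word $c_v=t_vv$ with $t_v\in T$ and $P\sub\exists c_v.P$.

Let $c,c'$ be two of these words and $E_0=P$, so that
$E_0\sub\exists cc'.E_0$. By Lemma~\ref{lem:can}(2), there are terms
$E_1,E_2,\dots$ such that a non-empty path leads from $E_i$ to $E_{i+1}$, and
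$E_{i+1}\sub E_i\sub\exists cc'.E_{i+1}$. These paths eventually enter $M$, and
here every edge that starts in $M$ ends in a constant. Hence
$Q_\xi\sub\exists cc'.Q_\xi$ for some $\xi$, and $\cG$ has a closed path with
label $cc'$.

As $c$ and $c'$ begin with a tile, this path consists of two links, and in
particular $c$ and $c'$ are cells. A closed sequence of links through $z_0$,
$z_1$ or $z_2$ has length at least three. So the two links join $\alpha_i$ and
$\beta_i$ for some $i$, or both are the loop at some $\gamma_j$. In either case
$c$ and $c'$ are compatible.
\end{proof}

\begin{lem}
If there is a tiling, then $\Gamma$ is solvable w.r.t.\ $\Ont$.
\end{lem}

\begin{proof}
Consider the token graph with one vertex, whose tokens are the constants of
the junctions, and with a loop for every cell $c$ of the tiling. The relation
$R_c$ is given by the links that carry $c$. We show that it is coherent.

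Condition (G1) holds because of the universal links. These form cycles of
lengths $3$ and $4$ through $z_0$, and hence closed walks of every length at
least $6$. Every junction reaches $z_0$ by at most two universal links, and is
reached from $z_0$ by at most three. So any junction reaches any junction by
exactly $j$ universal links, for every $j\geq11$. By induction on $j$, the set
of junctions that reach $z_0$ by exactly $j$ universal links is mergeable. This
gives (G2).

For (G3), it remains to find a closed walk of links for every non-empty
sequence of cells of the tiling. For one cell use some $\gamma_j$. For two
cells use some $\alpha_i$, which is possible since they are compatible. A
longer sequence can be split into pieces of lengths $3$, $4$ and $5$. For these
use $z_0z_1z_2z_0$, $z_0z_1z_2\gamma_1z_0$ and
$z_0z_1z_2\gamma_j\gamma_jz_0$, where in the last case $C_j$ contains the
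fourth cell of the piece.

Proposition~\ref{prop:suff}, with the term $\top$ and the words $w_c=c$,
gives a ground term $P$ with $P\sub\exists c.P$ for all cells $c$ of the
tiling. Put
\[
\sigma(X)=P,\qquad\sigma(X_i)=\bigsqcap_{v\in\{0,1\}^i}\exists s_iv.P .
\]
For $v\in\{0,1\}^i$ with $i<2n$, we have
$\exists g_b.\sigma(X_{i+1})\sub\exists g_bs_{i+1}bv.P\sub\exists s_iv.P$. For
every cell $tv$ of the tiling, we have
$\exists g.P\sub\exists gtv.P\sub\exists s_{2n}v.P$. Thus $\sigma$ is a
unifier.
\end{proof}

Call a set of role inclusions \emph{acyclic} if the roles can be ordered such
that in each inclusion all roles on the left are smaller than the role on the
right. The role inclusions above are acyclic. Together with
Theorem~\ref{thm:upper}, we obtain our main result.

\begin{thm}\label{thm:main}
Unification w.r.t.\ ground $\ELp$-ontologies is NExpTime-complete. It is
already NExpTime-hard if the role inclusions are acyclic and all GCIs have the
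form $A\sub\exists r.B$ for constants $A,B$.
\end{thm}

\section{The bottom concept and nominals}\label{sec:ext}

The logic $\EL^{++}$ \cite{BBL05} has, among other features, the bottom
concept $\bot$, which denotes the empty set, and nominals. The first of these
is harmless.

\begin{cor}
Theorem~\ref{thm:main} remains true if $\bot$ may occur in the ontology, the
equations and the unifiers.
\end{cor}

\begin{proof}
Replace $\bot$ by a new constant $B$. Add the GCIs $\exists r.B\sub B$,
$B\sub\exists r.B$ and $B\sub A$ for all roles $r$ and constants $A$ of the
input. A model of the old ontology becomes one of the new ontology if $B$ is
interpreted as empty. In a model of the new ontology, the elements of $B$
satisfy all ground terms over the new signature. The other elements are closed
under successors and, if there are any, form a model of the old ontology. So
the replacement preserves and reflects subsumption between ground terms, and
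hence solvability.

For the lower bound, add $Q_{z_0}\subq X$ to the problem of
Section~\ref{sec:low}. The unifier constructed there satisfies this
subsumption. Conversely, it prevents $\sigma(X)$ from containing $\bot$, since
a term containing $\bot$ is equivalent to $\bot$, whereas all other terms hold
in the one-element model in which no symbol is empty. For the same reason, the
lower bounds on $X_{2n},\dots,X_0$ exclude $\bot$ from the images of these
variables.
\end{proof}

The logic $\ELO$ extends $\EL$ by \emph{nominals} $\{o\}$, where $o$ is an
individual name. An interpretation maps $o$ to an element $o^\cI$, and $\{o\}$
to $\{o^\cI\}$. As in \cite{BBL05}, different names may denote the same
element. Unifiers may now use nominals.

\begin{thm}\label{thm:nominals}
Unification in $\ELO$ is undecidable, even for the empty ontology and three
variables.
\end{thm}

\begin{proof}
The \emph{canonical model} $\cI_C$ of a term $C$ is obtained from the tree
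described by $C$ by adding one element for each individual name, and merging
the element for $o$ with every tree node that has the conjunct $\{o\}$. An
element $x$ of an interpretation $\cJ$ belongs to $C^\cJ$ iff a homomorphism
$\cI_C\to\cJ$, preserving individual names, maps the root to $x$. Hence
$C\sub D$ iff the root of $\cI_C$ satisfies $D$. The unnamed elements of
$\cI_C$ form a finite forest.

Consider a deterministic Turing machine with a one-way infinite tape, started
on the blank tape, in which a halting configuration is its own successor. It is
undecidable whether it visits only finitely many tape squares, since for
machines that count their steps this is the halting problem. Encode
configurations in the usual way by words over an alphabet $\Sigma$, the initial
ones by $\iota\square^n$, where $\square$ is the blank. For words $v,v'$ of
equal length, let $v\otimes v'$ be the corresponding word of pairs. The set
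$\Step$ of all $v\otimes v'$ such that $v'$ is the successor configuration of
$v$ is regular. The machine visits finitely many squares iff
\begin{equation}\label{eq:run}
\text{there are }n\geq1\text{ and }v_0=\iota\square^n,v_1,v_2,\dots
\text{ with }v_i\otimes v_{i+1}\in\Step\text{ for all }i.
\end{equation}

We use roles $l,r,u$. The letters in $\Sigma\cup\Sigma^2$ and a symbol $\fin$
serve as individual names. Words are encoded by $\enc{\varepsilon}=\{\fin\}$
and $\enc{cv}=\exists l.\{c\}\sqcap\exists r.\enc{v}$. For a regular language
$L$ of non-empty words, take a finite graph with a source $o$ and the sink
$\fin$, whose other vertices are labelled by one letter each, such that the
paths from $o$ to $\fin$ spell exactly $L$. Using the vertices as individual
names, put
\[
\Aut_L=\{o\}\sqcap
\bigsqcap_{\text{edges }(x,y)}\exists u.(\{x\}\sqcap\exists r.\{y\})\sqcap
\bigsqcap_{x\text{ labelled }c}\exists u.(\{x\}\sqcap\exists l.\{c\}).
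\]
For $i\in\{1,2\}$, the term
$\Id_i=\bigsqcap_{(c_1,c_2)\in\Sigma^2}\exists u.(\{(c_1,c_2)\}\sqcap\{c_i\})$
identifies every pair with its $i$-th component. With two further names
$o_1,o_2$, the unification problem is
\begin{gather}
\{o_i\}\sqcap\exists l.\{\square\}\sqcap\exists r.\{o_i\}\sqcap
   \exists r.\{\fin\}\subq Z\qquad(i=1,2),\label{n1}\\
\exists u.(\{\fin\}\sqcap\enc{\square})\sqcap Z\subq
   \exists l.\{\square\}\sqcap\exists r.Z,\label{n2}\\
Y\subq\exists r.(\exists l.\{\iota\}\sqcap\exists r.Z),\label{n3}\\
\Aut_{\Step}\subq X,\qquad\Aut_{\Sigma^+}\subq Y,\label{n4}\\
\Id_1\sqcap X\subq Y,\qquad\Id_2\sqcap Y\subq X.\label{n5}
\end{gather}

Assume \eqref{eq:run}. Only finitely many distinct words $v_i$ occur, so we
can put
\[
\sigma(Z)=\enc{\square^n},\qquad
\sigma(Y)=\bigsqcap_i\exists r.\enc{v_i},\qquad
\sigma(X)=\bigsqcap_i\exists r.\enc{v_i\otimes v_{i+1}}.
\]
This solves \eqref{n2}, because $\enc{\square^n}$ is contained in
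$\enc{\square^{n+1}}$ whenever $\fin$ satisfies $\enc{\square}$. It solves
\eqref{n5}, because $\enc{v\otimes v'}$ coincides with $\enc{v}$ if $\Id_1$ is
non-empty, and with $\enc{v'}$ if $\Id_2$ is non-empty. The other subsumptions
are clear.

Conversely, let $\sigma$ be a unifier. Extend $\cI_{\sigma(Z)}$ by an
$r$-loop at $\fin$, an $l$-edge from $\fin$ to $\square$, and $u$-edges from
all elements to $\fin$. By \eqref{n2}, an infinite $r$-path starts at the root
whose elements all have an $l$-edge to $\square$. It must contain a named
element, and up to the first one it lies in $\cI_{\sigma(Z)}$. The two
homomorphisms given by \eqref{n1} show that the name of this element belongs to
both $\{o_1,\fin\}$ and $\{o_2,\fin\}$, and that the root is not named $\fin$.
Hence $\sigma(Z)\sub\enc{\square^n}$ for some $n\geq1$, and \eqref{n3} gives
$\sigma(Y)\sub\exists r.\enc{\iota\square^n}$.

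Suppose that $\sigma(Y)\sub\exists r.\enc{v}$ with $v\in\Sigma^+$. By
\eqref{n4}, there is a root-preserving homomorphism $f$ from $\cI_{\sigma(X)}$
to the canonical model of $\Aut_{\Step}$. So the letters denote distinct
elements of $\cI_{\sigma(X)}$, none of which is the root or incident with an
$r$-edge. Merge every pair with its first component, and add $u$-edges from the
root to the letters. The root now satisfies $\Id_1\sqcap\sigma(X)$, and thus
$\exists r.\enc{v}$ by \eqref{n5}. The $r$-path that shows this avoids the
merged elements. Therefore the root of $\cI_{\sigma(X)}$ satisfies
$\exists r.\enc{x}$ for a word $x$ that becomes equal to $v$ by the merging.
Applying $f$ shows that $x\in\Step$. So $x=v\otimes v'$ for some $v'$, and
$\sigma(X)\sub\exists r.\enc{v\otimes v'}$. The same argument with $\sigma(Y)$,
$\Aut_{\Sigma^+}$ and $\Id_2$ gives $\sigma(Y)\sub\exists r.\enc{v'}$.
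Iterating this, we obtain \eqref{eq:run}.
\end{proof}

\section{Unification in semilattices with monotone operators}\label{sec:eq}

Read $\sqcap$ as the meet of a semilattice with greatest element $\top$, and
each $\exists r$ as a monotone unary operator $f_r$. A GCI then becomes a ground
inequality, and a role inclusion becomes the \emph{composition axiom}
$f_{r_1}(\cdots f_{r_k}(x)\cdots)\leq f_r(x)$, where $s\leq t$ abbreviates
$s\wedge t=s$. Sofronie-Stokkermans \cite{Sof08} showed that a subsumption
holds w.r.t.\ an $\ELp$-ontology iff the corresponding inequality holds in all
semilattices with monotone operators that satisfy the translated axioms. Thus
Theorem~\ref{thm:main} can be restated as follows.

\begin{cor}
The following problem is NExpTime-complete. Given finitely many ground
identities and composition axioms (with $k\geq1$), and a finite set of equations
with constants, decide whether the equations are unifiable modulo the theory of
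semilattices with greatest element and monotone operators, extended by these
identities and axioms.
\end{cor}

\section{Conclusion}

The decidability of unification in $\EL$ extends to all ground
$\ELp$-ontologies, with or without the bottom concept, and the complexity rises
from NP to NExpTime. With nominals, decidability is lost even without an
ontology.

The upper bound relies on the fact that role inclusions never shorten a word.
Reflexivity axioms violate this, and we leave them open. Our lower bound needs
both role chains and cyclic GCIs, so it says nothing about fragments that lack
one of them. Finally, the undecidability proof forces distinct individual names
to denote the same element, and therefore does not settle unification in $\ELO$
under the unique name assumption.

\begin{thebibliography}{99}

\bibitem{BBBM16}
F.~Baader, N.~T. Binh, S.~Borgwardt, and B.~Morawska.
Deciding unifiability and computing local unifiers in the description logic
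$\EL$ without top constructor.
\emph{Notre Dame J. Formal Logic}, 57(4), 2016.

\bibitem{BBM12a}
F.~Baader, S.~Borgwardt, and B.~Morawska.
Extending unification in $\EL$ towards general TBoxes.
In \emph{Proc.\ KR 2012}. AAAI Press, 2012.

\bibitem{BBM12b}
F.~Baader, S.~Borgwardt, and B.~Morawska.
SAT encoding of unification in $\mathcal{ELH}_{R^+}$ w.r.t.\ cycle-restricted
ontologies.
In \emph{Proc.\ IJCAR 2012}. Springer, 2012.

\bibitem{BBL05}
F.~Baader, S.~Brandt, and C.~Lutz.
Pushing the $\EL$ envelope.
In \emph{Proc.\ IJCAI 2005}, pages 364--369, 2005.

\bibitem{BF24}
F.~Baader and O.~Fern\'andez Gil.
Unification in the description logic $\mathcal{ELH}_{R^+}$ without the top
concept modulo cycle-restricted ontologies.
In \emph{Proc.\ IJCAR 2024}, pages 279--297. Springer, 2024.

\bibitem{BFM13}
F.~Baader, O.~Fern\'andez Gil, and B.~Morawska.
Hybrid $\EL$-unification is NP-complete.
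In \emph{Proc.\ DL 2013}, 2013.

\bibitem{BM10}
F.~Baader and B.~Morawska.
Unification in the description logic $\EL$.
\emph{Logical Methods in Computer Science}, 6(3:17):1--31, 2010.

\bibitem{BM14}
F.~Baader and B.~Morawska.
Matching with respect to general concept inclusions in the description logic
$\EL$.
In \emph{Proc.\ KI 2014}. Springer, 2014.

\bibitem{BN01}
F.~Baader and P.~Narendran.
Unification of concept terms in description logics.
\emph{J. Symbolic Computation}, 31(3):277--305, 2001.

\bibitem{Boy83}
M.~Boyle.
Lower entropy factors of sofic systems.
\emph{Ergodic Theory and Dynamical Systems}, 3:541--557, 1983.

\bibitem{CDT02}
T.~Cachat, J.~Duparc, and W.~Thomas.
Solving pushdown games with a $\Sigma_3$ winning condition.
In \emph{Proc.\ CSL 2002}. Springer, 2002.

\bibitem{FW65}
N.~J. Fine and H.~S. Wilf.
Uniqueness theorems for periodic functions.
\emph{Proc.\ Amer.\ Math.\ Soc.}, 16:109--114, 1965.

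\bibitem{Fur84}
M.~F\"urer.
The computational complexity of the unconstrained limited domino problem (with
implications for logical decision problems).
In \emph{Logic and Machines: Decision Problems and Complexity}, LNCS 171.
Springer, 1984.

\bibitem{GV99}
Y.~Gurevich and M.~Veanes.
Logic with equality: Partisan corroboration and shifted pairing.
\emph{Information and Computation}, 152(2), 1999.

\bibitem{Kri82}
W.~Krieger.
On the subsystems of topological Markov chains.
\emph{Ergodic Theory and Dynamical Systems}, 2:195--202, 1982.

\bibitem{Pap94}
C.~H. Papadimitriou.
\emph{Computational Complexity}. Addison-Wesley, 1994.

\bibitem{Pla95}
D.~A. Plaisted.
Special cases and substitutes for rigid $E$-unification.
Research Report MPI-I-95-2-010, Max-Planck-Institut f\"ur Informatik, 1995.

\bibitem{Sof08}
V.~Sofronie-Stokkermans.
Locality and subsumption testing in $\EL$ and some of its extensions.
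In \emph{Proc.\ Advances in Modal Logic (AiML'08)}, 2008.

\bibitem{Wal01}
I.~Walukiewicz.
Pushdown processes: Games and model-checking.
\emph{Information and Computation}, 164(2):234--263, 2001.

\bibitem{WZ08}
F.~Wolter and M.~Zakharyaschev.
Undecidability of the unification and admissibility problems for modal and
description logics.
\emph{ACM Trans.\ Comput.\ Log.}, 9(4), 2008.

\end{thebibliography}

\end{document}
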